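# SGD with Large Step Sizes Provably Bounces and Learns Sparse Features, with a Sharp Step Size Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Andriushchenko, Varre, Pillaud-Vivien and Flammarion (2023) proved that SGD with a large step size keeps bouncing across a valley at a positive loss, in a model with one parameter. We strengthen this result in two ways. First, we find the exact set of step sizes for which it holds. Its boundary is an explicit algebraic curve. Second, we prove that stabilization and bouncing occur throughout this set for overparameterized diagonal linear networks, and that they drive irrelevant weights to zero exponentially fast. For random sign features, a $k$-sparse teacher and a small initialization, $O(k^5\log^3 d)$ samples suffice. For strongly correlated features, the results hold with probability one, for batch size one and almost every initialization in the unit ball. All statements concern the discrete algorithm on an infinite horizon, with no added noise.

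## 1 Introduction

Under a large constant step size, the training loss of SGD often stops decreasing while the model keeps improving. Andriushchenko et al. (2023) call this *loss stabilization*. They conjecture that the sampling noise, which the positive loss keeps alive, removes unneeded features.

Their theorem on stabilization (Proposition 2.2) concerns the predictor $x\mapsto x\theta^2$, with labels $y=x$ and inputs in $[a,b]$. If $1<\eta a^2$ and $\eta b^2<1.25$, then SGD with step size $\eta$ almost surely ends up alternating between the two sides of $\theta=1$, with its loss between two positive levels.

A model with one parameter has no features to remove. It also avoids the main difficulty of overparameterization, which is that the iterates may drift to a flatter interpolator and converge there. The passage from stabilization to sparsity therefore rests, in that paper, on a diffusion model and on experiments.

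### 1.1 Our Contributions

**The exact window.** We give a necessary and sufficient condition for stabilization with bouncing in the scalar model (Theorem 2.1). The constant $1.25$ is replaced by a curve running from about $1.2769$ to about $1.3609$. Outside the window, the phenomenon has probability zero from every initialization.

**Stabilization and sparsity in any dimension.** For incoherent features and a sparse teacher, we prove that stabilization begins after logarithmically many steps and never ends. During this phase all weights outside the support vanish exponentially (Theorem 3.1). After a step size decay, the estimation error is exponentially small in the length of the phase (Corollary 3.3).

**A global result.** For strongly correlated features, we prove stabilization and bouncing with probability one, uniformly in the dimension and the sample size. We also identify features that are erased (Theorem 3.4).

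### 1.2 Related Work

For deterministic gradient descent, the scalar recursion is a classical cubic map. Its cycles and chaotic regimes are studied by Chen and Bruna (2023), X. Chen et al. (2024) and Hofmann (2026). Ghosh et al. (2025) treat deep linear networks, and MacDonald and Vidal (2026) prove local convergence to two-cycles near flat minima. With random curvature, all compositions of a family of maps must be controlled. Our converse uses invariant sets of that family, as in the theory of bounded noise (Lamb et al., 2015).

Sparse recovery in diagonal networks is known for small initializations with small steps (Vaškevičius et al., 2019; Woodworth et al., 2020), and for injected label noise (HaoChen et al., 2021; Pillaud-Vivien et al., 2022). We borrow from HaoChen et al. the use of a concave power of the weights as a supermartingale. F. Chen et al. (2023) study attraction to sparse subnetworks in a diffusion model. Even et al. (2023) and Sanyal et al. (2026) characterize the limits of large step runs that converge.

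Lu et al. (2023) derive feature learning from an *assumed* oscillation of SGD. Appendix C uses their idea of summing the updates of a bounded quantity along the oscillation. In our results the oscillation is a conclusion.

## 2 The Exact Step Size Window for Loss Stabilization

We write $\theta^2=\theta\odot\theta$ and consider the loss
$$F(\theta)=\tfrac14\,\mathbb E\,(y-\langle x,\theta^2\rangle)^2,\qquad \theta\in\mathbb R^d .$$
SGD draws i.i.d. batches $\mathcal B_t$ of size $B$, independently of $\theta_0$, and updates
$$\theta_{t+1}=\theta_t+\frac\eta B\sum_{(x,y)\in\mathcal B_t}\big(y-\langle x,\theta_t^2\rangle\big)\,x\odot\theta_t. \tag{1}$$
The expectation in $F$ is over a sample from a random batch.

For $d=B=1$ and $y=x$, this reads $\theta_{t+1}=h_{\gamma_t}(\theta_t)$, where $\gamma_t=\eta x_t^2$ and
$$h_\gamma(w)=w+\gamma w(1-w^2).$$
Define
$$M(\gamma)=\frac{2(1+\gamma)^{3/2}}{\sqrt{27\gamma}},\qquad m(\gamma)=h_\gamma(M(\gamma)),\qquad \ell(\gamma)=\frac{\sqrt{1+4/\gamma}-1}{2}.$$
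The number $M(\gamma)$ is the maximum of $h_\gamma$ on $[0,\infty)$, and $m(\gamma)$ is the point reached one step later. A point $w\in(0,1)$ jumps over the minimum exactly when $w>\ell(\gamma)$. The *window* is
$$\mathcal W=\{(\alpha,\beta):\ 1<\alpha\le\beta,\ \ m(\beta)>\ell(\alpha)\}.$$

A scalar trajectory *stabilizes and bounces* if there are $\delta>0$ and $T$ such that, for all $i\ge0$,
$$0<\theta_{T+2i}\le1-\delta\qquad\text{and}\qquad\theta_{T+2i+1}\ge1+\delta .$$
Such a trajectory is bounded, so its loss eventually lies between two positive levels. A waiting time is unavoidable for uniform levels, because $\theta_0$ can be arbitrarily close to $1$.

**Theorem 2.1.** *Let the $\gamma_t$ be i.i.d. with values in $[\alpha,\beta]\subset(0,\infty)$.*

1. *Suppose $(\alpha,\beta)\in\mathcal W$. There are compact intervals $I_-\subset(0.49,1)$ and $I_+\subset(1,1.2)$, depending only on $(\alpha,\beta)$, with the following property. For every sample sequence and all but countably many $\theta_0\in(0,1)$, the iterates eventually alternate between $I_-$ and $I_+$ and lie in $[m(\beta),M(\beta)]$. In particular, for almost every $\theta_0\in(0,1)$, SGD stabilizes and bounces almost surely.*
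2. *Suppose $(\alpha,\beta)\notin\mathcal W$, $\alpha<\beta$, and the support of $\gamma_t$ is $[\alpha,\beta]$. Then, for every $\theta_0$, SGD stabilizes and bounces with probability zero.*

Since $m(1.25)>0.65>\ell(1)$, the window contains the range $1<\alpha\le\beta<1.25$ of Andriushchenko et al. For narrowly distributed data it extends up to the root $\gamma_*\in(1.36,1.361)$ of $m=\ell$. This is past the accumulation of period doublings near $1.3023$ (Hofmann, 2026), so bouncing persists where the iterates are far from any two-cycle.

## 3 Sparse Feature Learning During Loss Stabilization

### 3.1 Incoherent Features

Let $y=\langle x,\theta_*^2\rangle$, where $\theta_*\ge0$ has support $S$ of size $k$ and $\|\theta_*\|_\infty=1$. Let $H=B^{-1}\sum_{x\in\mathcal B}xx^\top$ for a random batch $\mathcal B$, and put
$$G_{jl}=\eta H_{jl}\,\theta_{*,l}^2\quad(j\le d,\ l\in S),\qquad G_j=(G_{jl})_{l\in S}.$$
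Fix a finite set $\mathcal K\subset\mathcal W$ and $\kappa\in(0,1/2)$. For $\mu,\sigma\in(0,1]$, consider the following conditions. The first two are required almost surely.

- **(A1) Step size.** We have $\eta H_{jj}\le2$ for all $j$. There is a nonempty set $U\subset S$ such that each $l\in U$ has $G_{ll}\in[\alpha_l,\beta_l]$ for a fixed pair $(\alpha_l,\beta_l)\in\mathcal K$. Each $l\in S\setminus U$ has $G_{ll}\in[\kappa,1-\kappa]$.
- **(A2) Incoherence.** For $j\in S$, $\sum_{l\in S\setminus\{j\}}|G_{jl}|\le\mu$. For $j\notin S$, $\|G_j\|_1\le1-\kappa$.
- **(A3) Noise dominates correlation.** For $j\notin S$ and $v\in\mathbb R^S$, we have $\mathbb E\langle G_j,v\rangle^2\ge\sigma^2\|v\|_2^2$ and $\|\mathbb EG_j\|_2\le\mu\sigma^2$.

Nothing is assumed about correlations among the irrelevant features. For $k=1$ the first half of (A2) is void, and batch size one is allowed. Condition (A3) excludes full-batch gradient descent.

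**Theorem 3.1.** *Let $q\in(0,1)$. There are $\mu,c,C>0$, depending only on $\mathcal K,\kappa,q$, with the following property. Assume (A1)–(A3), and draw $\theta_0$ uniformly from $(0,s)^d$, where $s\le\min_{l\in S}\theta_{*,l}$. With probability at least*
$$1-s-C\,(d-k)\,s^q/\sigma,$$
*there are $l\in U$ and $\tau\le C\log(2/s)$ such that:*

1. ***Loss stabilization.*** *For all $t\ge\tau$, $c\le\eta F(\theta_t)\le k$.*
2. ***Bouncing.*** *From time $\tau$ on, $\theta_{t,l}/\theta_{*,l}$ alternates between the intervals $I_-,I_+$ of $(\alpha_l,\beta_l)$.*
3. ***Sparsity.*** *For all $t\ge\tau$, $\sum_{j\notin S}\theta_{t,j}^2\le e^{-c\sigma^2(t-\tau)}$. For all $i\in S$, $\liminf_t\theta_{t,i}\ge0.49\,\theta_{*,i}$.*

*If $d=k$, these conclusions hold almost surely with a finite $\tau$.*

The case $d=k=1$ is the scalar model, so Theorem 2.1 shows that the window cannot be enlarged. Column $j$ of the Jacobian is $2\theta_j(x_{ij})_i$. Part 3 therefore says that the irrelevant columns vanish, which is the effect conjectured by Andriushchenko et al.

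The exponential decay is not produced by the small initialization alone. On a finite dataset, if the loss tends to zero, then the factors $\theta_{t+1,j}/\theta_{t,j}$ tend to $1$, and no nonzero weight decays exponentially.

The assumptions hold with far fewer samples than dimensions.

**Corollary 3.2.** *Suppose $\eta\ge1+\kappa$ and*
$$\eta\theta_{*,l}^2\in[\kappa,1-\kappa]\cup[1+\kappa,\gamma_*-\kappa]\qquad\text{for all }l\in S.$$
*Draw $n$ inputs uniformly from $\{\pm1\}^d$ and split them once into batches of size $B$. Let SGD choose one of these batches uniformly at each step. For $\delta\in(0,1/2)$, put $L=\log(dn/\delta)$. There is $C=C(\kappa,q)$ such that, if*
$$B\ge Ck^2L\qquad\text{and}\qquad n\ge CkB^2L,$$
*then Theorem 3.1 applies with $\sigma^2=\kappa^2/(2B)$, with probability at least $1-\delta$ over the data.*

One may thus take $n=O(k^5\log^3(d/\delta))$. For fixed $k$ and any $\varepsilon>0$, the scale $s=d^{-1-\varepsilon}$ makes the probability in Theorem 3.1 tend to one. The irrelevant weights decay at rate at least $c/B$.

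**Corollary 3.3.** *On the event of Theorem 3.1, the following holds for all sufficiently large $T$. If $\eta$ is replaced by $\eta/4$ at time $T$, then*
$$\|\theta_{2T}^2-\theta_*^2\|_\infty\le e^{-c\sigma^2T}.$$

### 3.2 Strongly Correlated Features

Now take $B=1$ and write $x_j=y(1+u_j)$. The labels need not be realizable.

**Theorem 3.4.** *Let $(\alpha,\beta)\in\mathcal W$. There are $\mu_0,c,C>0$, depending only on $(\alpha,\beta)$, with the following property. Take any dimension and any data distribution such that $\gamma=\eta y^2\in[\alpha,\beta]$ and $\|u\|_\infty\le\mu\le\mu_0$. For almost every $\theta_0$ in the Euclidean unit ball, almost surely:*

1. *Eventually $c\le\eta F(\theta_t)\le0.35$.*
2. *Eventually $\|\theta_t\|_2$ alternates between $I_-$ and $I_+$, and the residual of every sample changes sign at every step.*
3. *If $\mathbb E[u_j-u_i\mid\gamma]\ge0$ and $g:=\mathbb E[u_j-u_i]\ge C\mu^2$, then $\limsup_t t^{-1}\log|\theta_{t,j}|\le-cg$.*

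For example, suppose $y=x_1$, and that $u_j\ge0$ and $\mathbb Eu_j\ge C\mu^2$ for all $j\ge2$. SGD then recovers the support $\{1\}$, whatever the number of samples. Every nonnegative interpolator $b$ satisfies $\|b\|_1=1-\sum_jb_j\mathbb Eu_j$, so the teacher is the one with the *largest* $\ell_1$ norm. This selection therefore differs from the $\ell_1$ bias of small initializations.

## 4 Conclusions

One explicit window governs bouncing in the scalar model and supplies stabilization in two overparameterized settings. In both, the stabilized loss removes features at an exponential rate.

The results have limits. Theorem 3.1 needs a small initialization and, for $k\ge2$, incoherence in every batch. Theorem 3.4 needs nearly proportional features. We do not compute the constants $\mu$ and $\mu_0$. We treat the parameterization $\theta\odot\theta$, and the conjecture for ReLU networks is not addressed.

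# Appendix

Section A proves Theorem 2.1, together with two lemmas on perturbed scalar recursions. Section B proves Theorem 3.1 and its corollaries. Section C proves Theorem 3.4.

## A The Scalar Recursion

### A.1 Elementary Properties

On $[0,\infty)$ the map $h_\gamma$ is concave, with its maximum at $c_\gamma=\sqrt{(1+\gamma)/(3\gamma)}$. The value $h_\gamma(w)$ increases with $\gamma$ for $0<w<1$ and decreases with $\gamma$ for $w>1$. Also,
$$h_\gamma(w)-1=(1-w)\big(\gamma w(1+w)-1\big). \tag{2}$$

**(P1)** *If $\gamma\le1$, then $h_\gamma(h_\gamma(w))>w$ on $(0,1)$. If $\gamma>1$, the reverse inequality holds for $w<1$ close to $1$.*

Suppose $w\in(0,1)$, $v=h_\gamma(w)>w$ and $h_\gamma(v)=w$. Adding and subtracting the two equations gives
$$w^2-wv+v^2=1,\qquad w^2+wv+v^2=1+2/\gamma.$$
Hence $(w-v)^2=1-1/\gamma$, which is impossible for $\gamma\le1$. In that case $h_\gamma\circ h_\gamma-\mathrm{id}$ keeps on $(0,1)$ the positive sign it has near $0$. For $\gamma>1$, use $(h_\gamma\circ h_\gamma)'(1)=(2\gamma-1)^2>1$.

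**(P2)** *On $[1,\infty)$, $m(\gamma)>\ell(\gamma)$ exactly when $\gamma<\gamma_*$, where $1.36<\gamma_*<1.361$. On $\mathcal W$ we have $\beta<1.361$, $M(\beta)<1.2$ and $0.49<\ell(\alpha)<0.62$.*

On $[1,\infty)$, $M$ increases while $m$ and $\ell$ decrease. Thus $m>0.65>\ell$ on $[1,1.25]$. For $\gamma\ge1.25$,
$$m'\le-M(M^2-1)<-0.4,\qquad \ell'=-(\gamma^4+4\gamma^3)^{-1/2}>-0.32,$$
so $m-\ell$ decreases there. Direct evaluation gives
$$m(1.36)>0.4938>0.4927>\ell(1.36),\qquad m(1.361)<0.4923<\ell(1.361).$$
On $\mathcal W$ we have $m(\beta)>\ell(\alpha)\ge\ell(\beta)$, and the remaining bounds follow by monotonicity.

### A.2 Perturbed Recursions

**Lemma A.1 (Trapping).** *Let $(\alpha,\beta)\in\mathcal W$. There are $\varepsilon_0>0$, $\lambda>1$ and points*
$$0.49<a_1<0.62,\qquad 0.9<a_2<1<a_3<a_4<1.2$$
*with the following properties. Put*
$$J_0=(0,a_1),\quad I_-=[a_1,a_2],\quad J_1=(a_2,a_3),\quad I_+=[a_3,a_4],$$
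*and let $w^+=h_\gamma(w)+\varepsilon w$, with $\gamma\in[\alpha,\beta]$ and $|\varepsilon|\le\varepsilon_0$.*

*(a) The step sends $I_-$ into $I_+$, $I_+$ into $I_-$, and $J_1$ into $[a_1,a_4]$. On $J_0$ it satisfies $1.5w\le w^+\le a_4$.*

*(b) Let $w,\tilde w\in J_i$ be updated with the same $\gamma$ and with perturbations $\varepsilon,\tilde\varepsilon$. If both images lie in $J_{i'}$, then*
$$2^{i'}|w^+-\tilde w^+|\ge\lambda\,2^i|w-\tilde w|-3|\varepsilon-\tilde\varepsilon|.$$

*Proof.* Choose $a_1\in(\ell(\alpha),\min\{m(\beta),0.62\})$. Then choose $a_4\in(M(\beta),1.2)$ with $h_\beta(a_4)>a_1$. By (2), $h_\alpha(a_1)>1$. Using (P1), choose $a_2\in(0.9,1)$ so close to $1$ that
$$h_\alpha(a_2)\le h_\alpha(a_1),\qquad h_\alpha(h_\alpha(a_2))<a_2,\qquad\alpha(3a_2^2-1)>2 .$$
Finally choose $a_3\in(1,h_\alpha(a_2))$ with $h_\alpha(a_3)<a_2$.

Concavity and monotonicity give
$$\begin{aligned}
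h_\gamma(I_-)&\subset[h_\alpha(a_2),M(\beta)]\subset\operatorname{int}I_+,\\
h_\gamma(I_+)&\subset[h_\beta(a_4),h_\alpha(a_3)]\subset\operatorname{int}I_-,\\
h_\gamma(J_1)&\subset[h_\beta(a_4),M(\beta)].
\end{aligned}$$
On $J_0$ we have $1.6w\le h_\gamma(w)\le M(\beta)$. These bounds leave a margin, so (a) holds for small $\varepsilon_0$.

For (b), three transitions are possible.

- From $J_0$ to $J_0$: both points are below $0.42$ by (a), and there $h_\gamma'>1.4$.
- From $J_0$ to $J_1$: on $J_0$ we have $2h_\gamma'\ge2\big(1-1.361\,(3\cdot0.62^2-1)\big)>1.5$.
- From $J_1$ to $J_1$: on $J_1$ we have $|h_\gamma'|\ge\alpha(3a_2^2-1)-1>1$.

Since $|\varepsilon w-\tilde\varepsilon\tilde w|\le\varepsilon_0|w-\tilde w|+1.2|\varepsilon-\tilde\varepsilon|$, part (b) follows after decreasing $\varepsilon_0$. ∎

For a finite set $\mathcal K$ of pairs, we take common values of $\lambda$ and $\varepsilon_0$, with $\varepsilon_0\le(\lambda-1)/12$. We put $\lambda_1=(1+\lambda)/2$. We also let $e_0>0$ be the minimum of $|1-w^2|$ over all the intervals $I_\pm$.

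The next lemma is an invariant cone argument, a standard tool of hyperbolic dynamics. It shows that few initial points avoid $I_\pm$, even when the perturbations depend on the trajectory.

**Lemma A.2 (Entry).** *Let $U$ be a finite set. For each $l\in U$, fix a pair in $\mathcal K$ and a sequence $\gamma_{t,l}$ in the corresponding interval. Let $\mathcal A\subset(0,1)^U$. Suppose each $w_0\in\mathcal A$ starts a sequence*
$$w_{t+1,l}=h_{\gamma_{t,l}}(w_{t,l})+\varepsilon_{t,l}w_{t,l},\qquad|\varepsilon_{t,l}|\le\varepsilon_0,$$
*in which every coordinate lies in its set $J_0\cup J_1$ at all times $t\le T$.*

*For two such sequences, put $\Delta_t=\|w_t-\tilde w_t\|_\infty$. Suppose there are always numbers $E_t\ge0$, with $E_0=0$, such that for $t<T$,*
$$\|\varepsilon_t-\tilde\varepsilon_t\|_\infty\le\varepsilon_0(\Delta_t+E_t),\qquad E_{t+1}\le E_t+\varepsilon_0(\Delta_t+E_t). \tag{3}$$
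*Then $\mathcal A$ has Lebesgue outer measure at most $\big((T+2)\lambda_1^{-T}\big)^{|U|}$.*

*Proof.* A coordinate cannot return from $J_1$ to $J_0$. There are therefore at most $(T+2)^{|U|}$ itineraries through these intervals.

Take two sequences with the same itinerary. Put $D_t=\max_l2^{i(t,l)}|w_{t,l}-\tilde w_{t,l}|$, where coordinate $l$ lies in $J_{i(t,l)}$ at time $t$. Then $D_t\ge\Delta_t$. If $E_t\le D_t$, Lemma A.1(b) and (3) give
$$D_{t+1}\ge(\lambda-6\varepsilon_0)D_t\ge\lambda_1D_t\ge(1+2\varepsilon_0)D_t\ge E_{t+1}.$$
By induction, $\lambda_1^TD_0\le D_T\le1$. The initial points with a given itinerary thus lie in a cube of side $\lambda_1^{-T}$. ∎

### A.3 Proof of Theorem 2.1

**Part 1.** By Lemma A.1(a), the trajectory leaves $J_0$ for good. If it enters $I_-\cup I_+$, it alternates forever. It then lies in $[m(\beta),M(\beta)]$ from its first passage from $I_-$ to $I_+$ on.

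Otherwise it stays in $J_1$. Lemma A.1(b) with $\tilde w=1$ then forces $\theta_t=1$ for some $t$. Each $\theta_t$ is a nonconstant polynomial in $\theta_0$, so this happens for countably many $\theta_0$. Fubini's theorem gives the almost sure statement.

**Part 2.** Let $\Omega$ be the set of limit points of $(\theta_t)$. Consider rational open intervals $A$ and $\Gamma$, with $\Gamma$ meeting $[\alpha,\beta]$. By the conditional Borel–Cantelli lemma, almost surely, if $\theta_t\in A$ infinitely often, then $(\theta_t,\gamma_t)\in A\times\Gamma$ infinitely often. Hence, almost surely, every pair in $\Omega\times[\alpha,\beta]$ is a limit point of $(\theta_t,\gamma_t)$.

Suppose that the trajectory also stabilizes and bounces. Then $\Omega$ splits into nonempty compact sets $\Omega_-\subset[0,1)$ and $\Omega_+\subset(1,\infty)$, with
$$h_\gamma(\Omega_-)\subset\Omega_+,\qquad h_\gamma(\Omega_+)\subset\Omega_-\qquad\text{for all }\gamma\in[\alpha,\beta]. \tag{4}$$
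Also $\Omega_+\subset(1,M(\beta)]$, and (2) gives $\Omega_-\subset P:=(\ell(\alpha),1)$. We derive a contradiction.

If $\alpha\le1$, apply (P1) at the point $\max\Omega_-$. This contradicts (4). So $\alpha>1$, and therefore $m(\beta)\le\ell(\alpha)$.

We may assume $\ell(\alpha)<c_\beta$. This holds if $\beta\le2$ or $\alpha\ge2$. In the remaining case replace $\beta$ by $2$. Then (4) still holds, $m(2)<0$, and $\Omega_+\subset(1,M(2))$ because $h_2$ is negative on $[M(2),\infty)$.

Since $m(\beta)\notin P$, we have $\Omega_+\subset Q:=(1,M(\beta))$, and hence $c_\beta\notin\Omega_-$. Put $\rho=(M(\beta)-1)/(M(\alpha)-1)\ge1$, and define
$$\varphi=1+\rho\,(h_\alpha-1)\ \text{ on }(\ell(\alpha),c_\beta),\qquad\varphi=h_\beta\ \text{ on }(c_\beta,1).$$
By (2), the ratio $(h_\beta-1)/(h_\alpha-1)$ decreases on $P$, and it is at least $\rho$ at $c_\beta$. Hence $h_\alpha\le\varphi\le h_\beta$. Each value $\varphi(w)$ therefore equals $h_\gamma(w)$ for some $\gamma\in[\alpha,\beta]$, which gives $\varphi(\Omega_-)\subset\Omega_+$.

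For $J=[w,w']\subset(A_1,A_2)$, define the cross-ratio length
$$|J|_{(A_1,A_2)}=\log\frac{(w'-A_1)(A_2-w)}{(w-A_1)(A_2-w')}.$$
For nondegenerate $J$, it increases strictly when the ambient interval shrinks. We use the following classical fact (de Melo and van Strien, 1993, Section IV.1). If $f:V\to V'$ is a $C^3$ diffeomorphism of bounded open intervals with negative Schwarzian derivative, then $|f(J)|_{V'}\ge|J|_V$.

The Schwarzian derivative of $h_\gamma$ is
$$-\frac{6\gamma(1+\gamma+6\gamma w^2)}{h_\gamma'(w)^2}<0,$$
and it is unchanged when $h_\gamma$ is followed by an affine map. The two formulas for $\varphi$ define diffeomorphisms onto $Q$ from $(\ell(\alpha),c_\alpha)$ and from $(c_\beta,1)$, where $c_\alpha>c_\beta$. Both domains are proper subintervals of $P$. Finally, $h_\beta$ maps $Q$ diffeomorphically onto $(m(\beta),1)\supset P$.

Since $\alpha<\beta$, (4) shows that $\Omega_-$ contains a nondegenerate interval. By compactness, some interval $J\subset\Omega_-$ maximizes $|J|_P$. It avoids $c_\beta$, so $\varphi$ is given on $J$ by one formula, whose domain we call $V$. The interval $J'=h_\beta(\varphi(J))$ lies in $\Omega_-$, and
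$$|J'|_P\ge|J'|_{(m(\beta),1)}\ge|\varphi(J)|_Q\ge|J|_V>|J|_P .$$
This contradicts maximality. ∎

## B Incoherent Features

### B.1 Stable Coordinates

**Lemma B.1.** *Put $K=[1-\kappa/7,\,1+\kappa/7]$. There are $\mu_1>0$ and $n_0$, depending only on $\kappa$, with the following properties. Let*
$$w_{t+1}=h_{\gamma_t}(w_t)+\varepsilon_tw_t,\qquad w_0\in(0,1),\quad\gamma_t\in[\kappa,1-\kappa],\quad|\varepsilon_t|\le\mu_1 .$$

*(a) The sequence stays in $(0,1.1]$, eventually stays in $K$, and exceeds $1+\kappa/7$ at most $n_0$ times.*

*(b) The map $\log w\mapsto\log(h_{\gamma_t}(w)+\varepsilon_tw)$ is $1$-Lipschitz for $w\le1+\kappa/7$, and $3$-Lipschitz for $w\le1.1$.*

*Proof.* On $[0,1.1]\times[\kappa,1-\kappa]$, the maximum of $h_\gamma(w)$ is less than $1.1$, and $1+\gamma(1-w^2)\ge0.79$. So $(0,1.1]$ is invariant for small $\mu_1$. On $K$ we have $|h_\gamma'|\le1-\kappa$, so $K$ is also invariant for small $\mu_1$. Below $1/2$ the sequence grows by a factor of at least $1+\kappa/2$.

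For (a), it remains to bound the time needed to go from $[1/2,1.1]$ to $K$. First take $\varepsilon_t=0$, and let $u$ and $v$ be the lower and upper limits of the sequence. Each is the image under some $h_\gamma$ of a point of $[u,v]$.

If $v>1$, its preimage must be below $1$. If $u<1$, its preimage must be above $1$. So either $u=v=1$, or $u<1<v$. In the second case, $u\ge h_1(v)\ge h_1(1.1)>\sqrt{2/3}$, which is the critical point of $h_1$. It follows that $v\le h_1(u)$ and $u\ge h_1(h_1(u))$, contrary to (P1).

Thus every unperturbed sequence tends to $1$. The space $[1/2,1.1]\times[\kappa,1-\kappa]^{\mathbb N}$ is compact, so all of them come within $\kappa/14$ of $1$ by a common time $n_0$. By uniform continuity, perturbed sequences reach $K$ within $n_0$ steps when $\mu_1$ is small.

The derivative in (b) is
$$1-\frac{2\gamma w^2}{1+\gamma(1-w^2)+\varepsilon}.$$
It lies in $[-3,1]$ for $w\le1.1$. It is at least $-1$ when $\gamma(2w^2-1)\le1+\varepsilon$. This holds for $w\le1+\kappa/7$ if $\mu_1\le\kappa^2$. ∎

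### B.2 Proof of Theorem 3.1

Constants depend only on $\mathcal K,\kappa,q$. We decrease $\mu$ finitely many times, and the constants multiplying powers of $\mu$ do not depend on it. Put $p=(1+q)/2$ and
$$w_l=\frac{\theta_l}{\theta_{*,l}},\quad e_l=1-w_l^2\quad(l\in S),\qquad N=\sum_{j\notin S}\theta_j^2,\qquad V=\sum_{j\notin S}|\theta_j|^p .$$
The update (1) is $\theta_j^+=\theta_j(1+\xi_j)$, where
$$\xi_j=\langle G_j,e\rangle+R_j,\qquad R_j=-\eta\sum_{i\notin S}H_{ji}\theta_i^2 .$$
Since $H$ is positive semidefinite, (A1) gives $\eta|H_{ji}|\le2$, so $|R_j|\le2N$.

Let $v=(\mu\sigma^2)^{p/2}$, and let $\nu$ be the first time at which $V_t>v$. Let $\tau$ be the first time at which some $w_{t,l}$, with $l\in U$, lies in its set $I_-\cup I_+$.

**Step 1: bounds up to time $\nu$.** For $t<\nu$ we have $N_t\le V_t^{2/p}\le\mu\sigma^2$. If also $\|e_t\|_\infty\le1$, then (A2) gives
$$w_l^+=h_{G_{ll}}(w_l)+\varepsilon_lw_l,\quad|\varepsilon_l|\le3\mu\quad(l\in S),\qquad\quad|\xi_j|\le1-\kappa/2\quad(j\notin S). \tag{5}$$
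By induction with Lemmas A.1 and B.1, all weights are positive and $w_l\le1.2$ for $t\le\nu$. So (5) holds for every $t<\nu$. In particular, the coordinate that enters $I_-\cup I_+$ at time $\tau$ alternates until time $\nu$.

**Step 2: bouncing starts quickly.** Fix the batch sequence and the initial coordinates outside $U$. Let $\mathcal A$ be the set of $(w_{0,l})_{l\in U}$ for which $\tau\wedge\nu>T$. We verify (3) for two trajectories started in $\mathcal A$.

For $l\in S\setminus U$, let $n_l(t)$ count the times in $[t,T]$ at which $w_l$ or $\tilde w_l$ exceeds $1+\kappa/7$. Lemma B.1(a) gives $n_l(t)\le2n_0$. With empty maxima equal to zero, put
$$X_t=\max_{l\in S\setminus U}3^{n_l(t)}\Big|\log\frac{w_{t,l}}{\tilde w_{t,l}}\Big|,\qquad Y_t=\max_{j\notin S}\Big|\log\frac{\theta_{t,j}}{\tilde\theta_{t,j}}\Big| .$$
The inequality $|a^2-b^2|\le(a^2+b^2)|\log(a/b)|$ gives
$$\|e_t-\tilde e_t\|_\infty\le3(\Delta_t+X_t),\qquad|R_j-\tilde R_j|\le4\mu Y_t .$$
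Using (A2), (5) and Lemma B.1(b), we obtain
$$\begin{aligned}
|\varepsilon_{t,l}-\tilde\varepsilon_{t,l}|&\le3\mu(\Delta_t+X_t)+4\mu Y_t\qquad(l\in S),\\
X_{t+1}&\le X_t+C\mu(\Delta_t+X_t+Y_t),\\
Y_{t+1}&\le Y_t+\tfrac2\kappa\big(3(\Delta_t+X_t)+4\mu Y_t\big).
\end{aligned}$$
In the second line, a step with Lipschitz constant $3$ is offset by the decrease of $n_l$.

Hence $E_t=\max\{X_t,\sqrt\mu\,Y_t\}$ has $E_0=0$ and satisfies (3) with $C\sqrt\mu$ in place of $\varepsilon_0$. For small $\mu$, Lemma A.2 applies. The variables $w_{0,l}$ are independent and uniform on intervals of length at least $s$, so
$$\mathbb P(\tau\wedge\nu>T)\le\big((T+2)\lambda_1^{-T}/s\big)^{|U|}. \tag{6}$$
This is at most $s$ for $T=\lceil C_1\log(2/s)\rceil$, where $C_1$ depends only on $\mathcal K$. We fix this $T$.

**Step 3: bouncing contracts the irrelevant weights.** With $b=p(1-p)/8$, Taylor's theorem gives
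$$(1+\xi)^p\le1+p\xi-b\xi^2\qquad(|\xi|\le1).$$
Let $t<\nu$ and $j\notin S$, and write $\mathbb E_t$ for expectation given the past. By (A3) and $|R_j|\le2\mu\sigma^2$,
$$\mathbb E_t\xi_j\le\mu\sigma^2(\|e_t\|_2+2),\qquad\mathbb E_t\xi_j^2\ge\tfrac12\sigma^2\|e_t\|_2^2-4\mu^2\sigma^4 .$$
Use $\mu\|e_t\|_2\le\frac b4\|e_t\|_2^2+\mu^2/b$. For $\mu\le b$, we get
$$\mathbb E_tV_{t+1}\le\Big(1+\sigma^2\big(4\mu-\tfrac b4\|e_t\|_2^2\big)\Big)V_t .$$
For $\tau\le t<\nu$ we have $\|e_t\|_2\ge e_0$. Set $c_1=be_0^2/8$ and assume $4\mu\le c_1$. Define $\rho_t=1+4\mu$ for $t<\tau$, and $\rho_t=1-c_1\sigma^2$ for $t\ge\tau$. Then
$$Z_t=V_{t\wedge\nu}\prod_{i<t\wedge\nu}\rho_i^{-1}$$
is a nonnegative supermartingale, and $Z_0\le(d-k)s^p$. Assume also $4\mu C_1\le p-q$. Ville's maximal inequality gives
$$\mathbb P\Big(\sup_tZ_t\ge v(1+4\mu)^{-T}\Big)\le\frac{(d-k)s^p(1+4\mu)^T}{v}\le\frac{C(d-k)s^q}{\sqrt\mu\,\sigma}. \tag{7}$$
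Outside the events in (6) and (7), every finite $t\le\nu$ satisfies
$$V_t<v\,(1-c_1\sigma^2)^{(t-\tau)_+}.$$
This forces $\nu=\infty$, and hence $\tau\le T$. It also proves the bound on $N_t$ in part 3. Step 1 now gives part 2. Lemmas A.1(a) and B.1(a) give the lower bound on the support.

**Step 4: the loss.** Put $z=\theta_*^2-\theta_t^2$ and $\bar H=\mathbb EH$. Then $\mathbb E_t\xi=\eta\bar Hz$ and $4\eta F(\theta_t)=\langle z,\eta\bar Hz\rangle$.

Since $\|z\|_1\le k+1$ and $\|\xi\|_\infty\le2$, we have $\eta F\le k$. For the bouncing coordinate $l$, (5) gives $|\mathbb E_t\xi_l|\ge e_0-3\mu\ge e_0/2$. By the Cauchy–Schwarz inequality,
$$e_0^2/4\le(\eta\bar Hz)_l^2\le\eta\bar H_{ll}\,\langle z,\eta\bar Hz\rangle\le8\eta F(\theta_t).$$
This proves part 1. If $d=k$, then $\nu=\infty$, and letting $T\to\infty$ in (6) shows that $\tau$ is almost surely finite. ∎

### B.3 Proof of Corollary 3.2

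By (P2) and compactness, finitely many intervals $[\alpha,\beta]$ with $(\alpha,\beta)\in\mathcal W$ cover $[1+\kappa,\gamma_*-\kappa]$. Take these pairs as $\mathcal K$. Since $H_{jj}=1$, (A1) holds. The set $U$ is nonempty because $\|\theta_*\|_\infty=1$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, all $j\ne l$ and all batches satisfy
$$|H_{jl}|\le C'\sqrt{L/B},\qquad|\bar H_{jl}|\le C'\sqrt{L/n},$$
where $C'$ is an absolute constant. The assumptions on $B$ and $n$ then give (A2) and $\|\mathbb EG_j\|_2\le\mu\kappa^2/(2B)$.

For $j\notin S$ and $l,l'\in S$, the variable $BH_{jl}H_{jl'}$ has mean $\mathbf 1_{l=l'}$ over the draw of the data. It is a product of two $1$-sub-Gaussian variables, so it is sub-exponential with an absolute constant. There are $n/B\ge Ck^2L$ independent batches. By Bernstein's inequality, with probability at least $1-\delta/2$, all the batch averages of these variables are within $1/(2k)$ of their means.

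For each $j\notin S$, the resulting $k\times k$ matrix is therefore at least $I/2$. Since $\eta\theta_{*,l}^2\ge\kappa$, we obtain $\mathbb E\langle G_j,v\rangle^2\ge\kappa^2\|v\|_2^2/(2B)$. ∎

### B.4 Proof of Corollary 3.3

For large $T$ we have $\|e_T\|_\infty\le0.76$ and $N_T\le N_*^2$, where $N_*=e^{-c_1\sigma^2T/4}$. After the decay, each $l\in S$ has $\xi_l=\gamma e_l+\varepsilon_l$, with $\gamma\in[\kappa/4,0.35]$ and $|\varepsilon_l|\le\mu\|e\|_\infty+2N$. Moreover,
$$e_l^+=e_l\big(1-\gamma w_l^2(2+\xi_l)\big)-w_l^2(2+\xi_l)\,\varepsilon_l .$$
Suppose $\|e\|_\infty\le0.76$ and $N\le N_*$. Then $|\xi_l|\le0.3$ and $\gamma w_l^2(2+\xi_l)\in[\kappa/10,1.5]$. For small $\mu$ it follows that
$$\|e^+\|_\infty\le(1-\kappa/20)\|e\|_\infty+10N_*,\qquad N^+\le N\exp\big(2\|e\|_\infty+4N_*\big).$$
The first inequality preserves $\|e\|_\infty\le0.76$. It also bounds the sum of $\|e_t\|_\infty$ over at most $T$ steps by $C(1+TN_*)$, which is bounded for large $T$. The second then gives $N_t\le CN_T\le N_*$.

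By induction, both hypotheses persist up to time $2T$. The error at that time is at most $(1-\kappa/20)^T+CN_*$. ∎

## C Strongly Correlated Features

We prove Theorem 3.4. Constants depend only on $(\alpha,\beta)$.

**Parts 1 and 2.** Put $w=\|\theta\|_2$, $\pi=\theta/w$, $e=1-w^2$ and $A=I+\operatorname{diag}(u)$. The update is
$$\theta^+=w\,(\pi+\gamma rA\pi),\qquad r=1-w^2\pi^\top A\pi .$$
For $w\le1.2$ we have $1+\gamma e>0.4$. We can therefore write
$$\theta^+=w(1+\gamma e)(\pi+\chi),\qquad\chi=\frac{\gamma(rA\pi-e\pi)}{1+\gamma e}.$$
Every term in the numerator contains a factor $A-I$, whose operator norm is at most $\mu$. So $\chi$ and its Lipschitz constant in $(w,\pi)$ are at most $C\mu$, in Euclidean norm and in every dimension.

Consequently $w^+=h_\gamma(w)+\varepsilon w$, where
$$\varepsilon=(1+\gamma e)\,\frac{2\langle\pi,\chi\rangle+\|\chi\|_2^2}{\|\pi+\chi\|_2+1},\qquad\pi^+=\frac{\pi+\chi}{\|\pi+\chi\|_2}.$$
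The perturbation $\varepsilon$ and its Lipschitz constant are at most $C\mu$. Normalization is $(1-C\mu)^{-1}$-Lipschitz outside the ball of radius $1-C\mu$. Hence
$$\|\pi^+-\tilde\pi^+\|_2\le(1+C\mu)\|\pi-\tilde\pi\|_2+C\mu|w-\tilde w| .$$

For small $\mu_0$, Lemma A.1 keeps $w_t$ in $(0,a_4]$. Fix the samples and the initial direction $\pi_0$. Lemma A.2 applies with $E_t=\|\pi_t-\tilde\pi_t\|_2$. Letting $T\to\infty$, almost every initial radius in $(0,1)$ leads into $I_-\cup I_+$, after which $w_t$ alternates. By Fubini's theorem, this holds almost surely for almost every $\theta_0$.

The residual of a sample is $yr$, and $r=e+O(\mu)$. Once alternation has begun, $r$ has the sign of $e$, and $e_0/2\le|r|\le1$. This proves parts 1 and 2.

**Part 3.** We may assume $\theta_{0,i}\theta_{0,j}\ne0$. The update factors $1+\gamma r(1+u_j)$ are bounded above and bounded away from zero. The one-step increments of $\log|\theta_j/\theta_i|$ and of $\log w$ are, respectively,
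$$(u_j-u_i)\frac{\gamma e}{1+\gamma e}+O(\mu^2)\qquad\text{and}\qquad\log(1+\gamma e)+O(\mu).$$
Put $D=\mathbb E[u_j-u_i\mid\gamma]\in[0,2\mu]$ and $\bar D=\mathbb E[\gamma D]/\mathbb E\gamma$. Consider
$$\Phi_t=\log|\theta_{t,j}/\theta_{t,i}|-\bar D\log w_t .$$
For fixed $e$, define
$$f_1(\gamma)=\frac{\gamma e^2}{1+\gamma e},\qquad f_2(\gamma)=\int_0^e\frac{\gamma z}{1+\gamma z}\,dz .$$
Both functions increase with $\gamma$, and
$$\frac{\gamma e}{1+\gamma e}=\gamma e-\gamma f_1(\gamma),\qquad\log(1+\gamma e)=\gamma e-\gamma f_2(\gamma).$$
The terms linear in $e$ cancel by the choice of $\bar D$. With $\bar\gamma=1.361$, we obtain
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\mathbb E[\gamma D]\,\big(f_1(1)-f_2(\bar\gamma)\big)+O(\mu^2).$$

We check that the bracket is positive. For $e>0$, the inequality $\log(1+z)\ge2z/(2+z)$ gives
$$f_2(\bar\gamma)\le\frac{\bar\gamma e^2}{2+\bar\gamma e}<\frac{e^2}{1+e}=f_1(1).$$
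For $-0.44\le e<0$, we have $\bar\gamma(1-e)<2$, and so
$$f_2(\bar\gamma)\le\frac{\bar\gamma e^2}{2(1+\bar\gamma e)}<f_1(1).$$
By compactness, $f_1(1)-f_2(\bar\gamma)\ge c_2>0$ whenever $w\in I_-\cup I_+$.

Since $\mathbb E[\gamma D]\ge g\ge C\mu^2$, the conditional drift is eventually at most $-c_2g/2$ when $C$ is large. The increments of $\Phi_t$ are bounded. The strong law for martingales therefore gives $\limsup_t\Phi_t/t\le-c_2g/2$. Finally, $|\theta_{t,i}|\le w_t\le1.2$, so $\log|\theta_{t,j}|\le\Phi_t+O(1)$. ∎
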